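# Belief-Driven Combination Policies and the Optimal Error Exponent in Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In social learning with geometric pooling, a fixed combination policy determines the error exponent through its Perron vector. Hu, Kayaalp, and Sayed bounded this exponent and showed that reaching the bound forces one proportionality condition for each hardest alternative. These conditions can conflict, and the best fixed policy may then lose half of the bound. We let the combination weights change slowly in response to the data, and we determine the optimal exponent over all such policies exactly. The result covers any number $M$ of hypotheses and any strongly connected graph with self-loops. The optimum is approached when each agent adjusts only its self-weight, using only its own belief. The gain over the best fixed policy can approach a factor of 2 for noiseless observations, which is the largest possible, and a factor of $M-1$ for noisy observations.**

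***Index Terms*—social learning, combination policy, error exponent, feedback, approachability.**

## I. Introduction

In social learning (SL), networked agents identify an unknown state by updating their beliefs with private observations and pooling them with those of their neighbors [2]–[4]. With geometric pooling, the probability of a wrong decision decays exponentially. The rate of decay is the *error exponent*.

For a fixed combination matrix, the exponent depends on the matrix only through its Perron vector [3], [5], [6]. This vector was optimized for Gaussian inference in [5] and for constant step-size SL in [7]. Raising the local likelihoods to constant powers has the same effect as changing it [6], [8]. Recent work has identified the constant factors by which decentralized error probabilities exceed centralized ones [8]–[10].

The closest work is that of Hu, Kayaalp, and Sayed [1], who maximize the exponent under a designated state. They obtain an upper bound $\bar\Phi$ by summing the agents' individual exponents. They also prove that a Perron vector reaching $\bar\Phi$ must be proportional to certain critical parameters of *every* hardest alternative. Different alternatives may ask for different vectors. Can the network do better by moving its Perron vector according to which alternatives are currently plausible? If so, what is the best possible exponent?

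We answer both questions while keeping the learning rule and the decision rule of [1].

- Theorem 1 tightens the upper bound of [1] and extends it to all slowly varying, data-dependent policies.
- Theorem 2 gives the exact optimal exponent over these policies, a necessary and sufficient condition for it to equal $\bar\Phi$, and a decentralized policy that approaches it.
- Section IV exhibits models where the optimum equals $\bar\Phi$ although every fixed policy stays near or below $\bar\Phi/2$ (noiseless) or $\bar\Phi/(M-1)$ (noisy). The gain is therefore beyond any optimization of a fixed Perron vector.

As in [1], the exponent is measured under a designated state. Our policies remain consistent under the other states. We claim no gain for the noiseless error probability averaged over all states, for which doubly stochastic matrices already match the centralized exponent [2], [9].

Steering a vector by the gradient of a potential is an idea from approachability theory [11], [12]. Feedback is known to help with more than two hypotheses in controlled sensing [13], where the controller changes the observations themselves. Our converse uses the sandwich argument for convex functions of [14].

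*Notation:* $\Delta_n$ is the probability simplex in $\mathbb R^n$, and $e_k,e_\theta$ are coordinate vectors. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|_1$ for the $\ell_1$ norm and its induced matrix norm. $D$ denotes the Kullback–Leibler divergence.

## II. Problem Formulation

### A. Observation Models

There are $K$ agents and $M=m+1$ hypotheses $\theta_1,\dots,\theta_M$. The designated true state is $\theta_1$. Agent $k$ has likelihood models $L_k(\cdot|\theta)$ with a common support, and observes $\xi_{k,i}$ in that support at time $i$. Observations are independent across agents and i.i.d. over time.

The model is *noiseless* if $\xi_{k,i}$ has law $L_k(\cdot|\theta_1)$. We also allow other laws, which covers the *noisy* scenario of [1]. Let $x_{k,i}\in\mathbb R^m$ have entries

$$x_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta_1)}{L_k(\xi_{k,i}|\theta)},\qquad \theta\ne\theta_1 .$$

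**Assumption 1.** *For each $\theta\neq\theta_1$, we have $\mathbb E x_{k,i}(\theta)\ge0$ for all $k$, with strict inequality for some $k$.* □

In the noiseless case, this is global identifiability.

**Assumption 2.** *$\mathbb E e^{t x_{k,i}(\theta)}<\infty$ for all $k$, $\theta\ne\theta_1$, and $t\in\mathbb R$.* □

### B. Social Learning Rule

Agent $k$ receives information from a set of neighbors $\mathcal N_k$.

**Assumption 3.** *The directed graph is strongly connected, and $k\in\mathcal N_k$ for all $k$.* □

Starting from positive beliefs, the agents compute

$$\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\qquad \mu_{k,i}(\theta)\propto\prod_{\ell\in\mathcal N_k}\psi_{\ell,i}(\theta)^{[A_i]_{\ell k}}. \tag{1}$$

Column $k$ of $A_i$ is a probability vector supported on $\mathcal N_k$. Let $\lambda_{k,i}\in\mathbb R^m$ have entries $\log(\mu_{k,i}(\theta_1)/\mu_{k,i}(\theta))$. Let $X_i$ and $Y_i$ be the $m\times K$ matrices with columns $x_{k,i}$ and $\lambda_{k,i}$. Then (1) reads

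$$Y_i=(Y_{i-1}+X_i)A_i. \tag{2}$$

**Definition 1.** *A feedback policy $\mathcal A$ selects $A_i$ as a measurable function of the initial beliefs and all observations before time $i$. We require a constant $a_0>0$ and a deterministic sequence $\epsilon_i\to0$ such that*

$$[A_i]_{\ell k}\ge a_0\quad(\ell\in\mathcal N_k),\qquad \sum_{j<i}\|A_{j+1}-A_j\|_1\le i\epsilon_i. \tag{3}$$

Every fixed policy of [1] on this graph is a feedback policy.

Slow variation excludes policies that manufacture evidence. For example, take two agents with unit-variance Gaussian models of means $0$ and $\delta$. At odd times, let both use self-weight $2/3$. At even times, let both give weight $2/3$ to whichever agent believes more in $\theta_1$. This adds a drift of order $\delta$ to a true drift of order $\delta^2$. For small $\delta$, the network then selects $\theta_1$ whatever the state.

### C. Decision Making Rule

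Each agent selects its most believed hypothesis, and ties count as errors. The probability of error is

$$p_{k,i}=\mathbb P\big(\lambda_{k,i}(\theta)\le0\text{ for some }\theta\ne\theta_1\big).$$

In particular, an error occurs if $q^\top\lambda_{k,i}\le0$ for some $q\in\Delta_m$. We define

$$\Phi[\mathcal A]=\inf_{Y_0}\min_k\liminf_{i\to\infty}-\frac1i\log p_{k,i},\qquad \Phi^{\mathsf{fb}}=\sup_{\mathcal A}\Phi[\mathcal A].$$

## III. Main Results

For $\tau\in\mathbb R^m_+$, $\pi\in\Delta_K$, and $q\in\Delta_m$, let

$$f_k(\tau)=-\log\mathbb E e^{-\tau^\top x_{k,i}},\qquad \Phi_k(q)=\sup_{s\ge0}f_k(sq),$$

$$F(\pi,\tau)=\sum_{k}f_k(\pi_k\tau)=-\log\mathbb E e^{-\tau^\top X_i\pi},\qquad H(\tau)=\max_{\pi\in\Delta_K}F(\pi,\tau).$$

Each $f_k$ is smooth and concave. The function $H$ is continuous, with $H(0)=0$.

A fixed policy with Perron vector $\pi$ has exponent $\Phi(\pi)=\min_{\theta\ne\theta_1}\sup_{t\ge0}F(\pi,te_\theta)$ [1, Lemma 1], [6]. The upper bound of [1, Theorem 1] is

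$$\Phi^\star\triangleq\sup_{\pi>0}\Phi(\pi)\ \le\ \bar\Phi\triangleq\min_{\theta\ne\theta_1}\sum_k\Phi_k(e_\theta).$$

We begin with two facts about an arbitrary feedback policy. Let $\pi^{(j)}$ be the Perron vector of $A_j$, and let $d_i=\max_{k,\ell}|\lambda_{k,i}-\lambda_{\ell,i}|$ be the disagreement at time $i$.

**Lemma 1.** *All entries of $\pi^{(j)}$ are at least $a_0^K$. There are constants $c$ and $\gamma\in(0,1)$ such that*

$$d_i\le c\gamma^i|Y_0|+c\sum_{j=1}^i\gamma^{i-j}|X_j|. \tag{4}$$

*Moreover, uniformly over laws $\mathbb Q$ under which the rounds are independent and $\mathbb E_{\mathbb Q}|X_j|^2$ is bounded by a given constant,*

$$\mathbb E_{\mathbb Q}\Big|\lambda_{k,i}-\sum_{j=1}^i\mathbb E_{\mathbb Q}[X_j]\,\pi^{(j)}\Big|=o(i). \tag{5}$$

*Proof.* By Assumption 3, a product of any $K$ of the matrices has all entries at least $a_0^K$. The first claim follows from $\pi^{(j)}=A_j^K\pi^{(j)}$. The same positivity gives $\|A_j\cdots A_{j+n-1}(w-w')\|_1\le c\gamma^n$ for $w,w'\in\Delta_K$. Iterating (2),

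$$\lambda_{k,i}=Y_0w_1+\sum_{j=1}^iX_jw_j,\qquad w_j=A_j\cdots A_ie_k,$$

and (4) follows.

For $j\le i-n+1$, contraction and telescoping with $A_j\pi^{(j)}=\pi^{(j)}$ give

$$\|w_j-\pi^{(j)}\|_1\le c\gamma^n+\sum_{l=j}^{j+n-1}\|A_l-A_j\|_1.$$

By (3), $\sum_{j\le i}\|w_j-\pi^{(j)}\|_1\le c\gamma^ni+n^2i\epsilon_i+2n$ for every $n$. This sum is therefore bounded by a deterministic $o(i)$. By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}|\sum_jX_j(w_j-\pi^{(j)})|=o(i)$. Finally, $\sum_j(X_j-\mathbb E_{\mathbb Q}X_j)\pi^{(j)}$ is a martingale with variance $O(i)$, which proves (5). □

A *tilted law* will mean a law for one round in which each agent's law is either exponentially tilted by a linear function of $x_{k,i}$ or conditioned on an event of positive probability. By Assumption 2, both $X_i$ and the log-density have finite second moments under a tilted law.

**Lemma 2.** *Let $\mathbb Q_i$ be a product of $i$ tilted laws taken from a fixed finite list. Suppose that, along a sequence $i\to\infty$, we have $D(\mathbb Q_i\|\mathbb P)\le ri+o(i)$ and agent $k$ errs at time $i$ with $\mathbb Q_i$-probability bounded away from zero. Then $\Phi[\mathcal A]\le r$.*

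*Proof.* Fix $\delta>0$. By Chebyshev's inequality, $\log(d\mathbb Q_i/d\mathbb P)\le(r+\delta)i$ with $\mathbb Q_i$-probability tending to one. Hence $p_{k,i}\ge e^{-(r+\delta)i}(\mathbb Q_i(\text{error})-o(1))$ along the sequence. □

**Theorem 1.** *Under Assumptions 1–3,*

$$0<\Phi^\star\le\Phi^{\mathsf{fb}}\le\widetilde\Phi\triangleq\inf_{q\in\Delta_m}\sum_k\Phi_k(q)\le\bar\Phi. \tag{6}$$

*In the noiseless case, we also have $\Phi^\star\ge\bar\Phi/2$.*

*Proof.* Fix a combination matrix $B$ with positive weights on all edges, and let $\nu$ be its Perron vector. For $\alpha\in(0,1]^K$, the matrix

$$A(\alpha)=I+(B-I)\operatorname{diag}(\alpha) \tag{7}$$

has the same edges, and its Perron entries are proportional to $\nu_k/\alpha_k$. Thus every positive $\pi$ is realized, and $\Phi^{\mathsf{fb}}\ge\Phi^\star$. Assumption 1 gives $\Phi^\star>0$. Taking $q=e_\theta$ gives $\widetilde\Phi\le\bar\Phi$.

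Now fix a feedback policy, uniform initial beliefs, and $q$ with $\sum_k\Phi_k(q)<\infty$. Put $Z_k=q^\top x_{k,i}$. We modify each agent's law in one of two ways.

- If $\mathbb P(Z_k<0)>0$, then $f_k(sq)\to-\infty$ as $s\to\infty$. Tilt by $e^{-sZ_k}$, with $s$ slightly above the largest maximizer. The new mean of $Z_k$ is $\partial_sf_k(sq)<0$. The divergence is $f_k(sq)-s\,\partial_sf_k(sq)$, which can be made arbitrarily close to $\Phi_k(q)$.
- If $Z_k\ge0$ almost surely, condition on $Z_k=0$. The divergence is $-\log\mathbb P(Z_k=0)=\Phi_k(q)$.

If some agent is of the first kind, Lemma 1 shows that $q^\top\lambda_{k,i}<0$ with probability tending to one under the new law. Otherwise $q^\top\lambda_{k,i}=0$ almost surely under it. In both cases, Lemma 2 gives $\Phi[\mathcal A]\le\sum_k\Phi_k(q)$.

The last claim is the usual comparison of the Bhattacharyya distance with the Chernoff information. In the noiseless case, $s\mapsto f_k(se_\theta)$ is concave and vanishes at $0$ and $1$. Hence $f_k(e_\theta/2)\ge\Phi_k(e_\theta)/2$. Take $\pi$ uniform and $t=K/2$. □

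The bound $\widetilde\Phi$ accounts for atypical data with a constant law. Data whose law changes once can cause errors at a lower cost. To describe them, we need the following lemma.

**Lemma 3.** *For $q\in\Delta_m$ and $t>0$, there are a tilted law $Q$ and a number $v$ such that*

$$\max_{\pi\in\Delta_K}q^\top\mathbb E_Q[X_i]\pi=v,\qquad D(Q\|\mathbb P)=H(tq)-tv, \tag{8}$$

$$H(t'q)\le H(tq)+v(t'-t)\quad\text{for all }t'\ge0. \tag{9}$$

*In particular, $t\mapsto H(tq)$ is concave.*

*Proof.* Let $\pi^*$ maximize $F(\cdot,tq)$, and tilt by $\exp(-tq^\top X_i\pi^*)$. The gradient of the concave function $s\mapsto\sum_kf_k(s_kq)$ at $t\pi^*$ is $y=\mathbb E_Q[X_i^\top q]$. Put $v=y^\top\pi^*$. First-order optimality gives $y^\top\pi\le v$ on $\Delta_K$, and the divergence formula is immediate. Concavity gives $F(\pi,t'q)\le H(tq)+y^\top(t'\pi-t\pi^*)$, which implies (9). □

Fix $r>0$. By Lemma 3, the set $\{\beta>0:H(q/\beta)>r\}$ is an open interval. It is bounded uniformly in $q$, because $H(0)=0$. When it is nonempty, denote its endpoints by $0\le\beta_-(q)<\beta_+(q)$.

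We call $r$ *sustainable* if the interval is nonempty for all $q$ and, for every finite convex combination $q=\sum_b\omega_bq_b$ in $\Delta_m$,

$$\sum_b\omega_b\beta_-(q_b)\le\beta_+(q),\qquad \beta_-(q)\le\sum_b\omega_b\beta_+(q_b). \tag{10}$$

**Theorem 2.** *Under Assumptions 1–3,*

$$\Phi^{\mathsf{fb}}=\min\Big\{\sup_{\beta\ \mathrm{convex}}\ \min_{q\in\Delta_m}H\Big(\frac{q}{\beta(q)}\Big),\ \sup_{\beta\ \mathrm{concave}}\ \min_{q\in\Delta_m}H\Big(\frac{q}{\beta(q)}\Big)\Big\}, \tag{11}$$

*where $\beta$ ranges over continuous positive functions on $\Delta_m$. This value is the supremum of the sustainable levels, and it does not depend on the graph. In particular, $\Phi^{\mathsf{fb}}=\bar\Phi$ if and only if every $r\in(0,\bar\Phi)$ is sustainable.*

*Every exponent below $\Phi^{\mathsf{fb}}$ is guaranteed by matrices of the form (7), where agent $k$ updates $\alpha_k$ only at times $0,1,4,9,\dots$, using only its own current belief.*

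*Proof.* Let $V$ be the right-hand side of (11). For $r>0$ we prove three implications:

- If $\Phi^{\mathsf{fb}}>r$, then $r$ is sustainable (Step 1).
- If $r$ is sustainable, then $V\ge r$ (Step 2).
- If $V>r$, then a policy of the stated form has exponent at least $r$ (Steps 3–5).

Together with (6), these prove the theorem.

***Step 1: Errors in two phases.*** Suppose $\Phi[\mathcal A]>r$. Theorem 1 gives $\sup_tH(tq)=\sum_k\Phi_k(q)>r$, so all the intervals are nonempty.

Suppose that (10) fails for $q=\sum_{b=1}^J\omega_bq_b$. If the first inequality fails, set

$$\sigma=1,\qquad\beta_0=\beta_+(q),\qquad\beta_b=\beta_-(q_b).$$

Otherwise, set

$$\sigma=-1,\qquad\beta_0=\beta_-(q),\qquad\beta_b=\beta_+(q_b).$$

In both cases $\beta_0>0$ and $\Gamma\triangleq\sigma(\sum_{b=1}^J\omega_b\beta_b-\beta_0)>0$.

Put $q_0=q$. For each $b\in\{0,\dots,J\}$ with $\beta_b>0$, apply Lemma 3 at $(q_b,1/\beta_b)$ to obtain $Q_b$ and $v_b$. We have $H(q_b/\beta_b)=r$, and $H$ exceeds $r$ inside the interval. By (9), $v_0$ is therefore nonzero with sign $\sigma$, and the other $v_b$ are nonzero with sign $-\sigma$. For a large integer $n$, let $n_b=\lceil n\beta_b/|v_b|\rceil$, with $n_b=0$ if $\beta_b=0$.

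Fix an agent $k$, and draw the first $n_0$ rounds from $Q_0$. By (5) and (8), with probability tending to one we have $q^\top\lambda_{k,n_0}\le\sigma n\beta_0+\Gamma n/2$. Equivalently,

$$\sum_{b=1}^J\omega_b\big(q_b^\top\lambda_{k,n_0}-\sigma n\beta_b\big)\le-\Gamma n/2.$$

So for large $n$ there is a deterministic index $b\ge1$, depending on $n$, such that the event

$$q_b^\top\lambda_{k,n_0}\le\sigma n\beta_b-\Gamma n/2 \tag{12}$$

has probability at least $1/(2J)$.

Draw the next $n_b$ rounds from $Q_b$, and put $i=n_0+n_b$. The policy is causal, so this does not change the probability of (12). Applying (5) at times $n_0$ and $i$ shows that

$$q_b^\top(\lambda_{k,i}-\lambda_{k,n_0})\le-\sigma n\beta_b+\Gamma n/4$$

with probability tending to one. Agent $k$ therefore errs at time $i$ with probability at least $1/(3J)$ for large $n$.

If $\beta_b>0$, the total divergence is, by (8),

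$$n_0(r-v_0/\beta_0)+n_b(r-v_b/\beta_b)=ri-\sigma n+\sigma n+O(1)=ri+O(1).$$

If $\beta_b=0$, then $\sigma=1$ and the divergence is $ri-n+O(1)$. Lemma 2 gives $\Phi[\mathcal A]\le r$, a contradiction.

***Step 2: The two envelopes.*** Let $r$ be sustainable. Since $H$ is continuous, $\beta_+$ is lower semicontinuous and $\beta_-$ is upper semicontinuous. In particular, $\min\beta_+>0$.

Let $\beta_\cup$ be the convex envelope of $\beta_+$, and let $\beta_\cap$ be the concave envelope of $\beta_-$. By (10), both lie between $\beta_-$ and $\beta_+$.

Carathéodory's theorem and compactness show that $\beta_\cup$ is lower semicontinuous. A finite convex function on a simplex is also upper semicontinuous [15, Theorem 10.2]. Hence $\beta_\cup$ is continuous, and likewise so is $\beta_\cap$.

We have $\beta_\cup\ge\min\beta_+>0$ and $H(q/\beta_\cup(q))\ge r$. For $\varepsilon>0$, the concave function $\beta_\cap+\varepsilon$ is positive and takes values in $(\beta_-,\beta_++\varepsilon]$. Because $\min\beta_+>0$ and $H$ is uniformly continuous on compact sets,

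$$\liminf_{\varepsilon\downarrow0}\ \min_qH\big(q/(\beta_\cap(q)+\varepsilon)\big)\ge r.$$

Thus $V\ge r$.

***Step 3: A potential.*** Now let $0<r<V$. Choose continuous positive functions $\beta_\cup$ (convex) and $\beta_\cap$ (concave) whose minima in (11) exceed $r$. By Lemma 3, $H>r$ on the compact set

$$\mathcal T=\{q/\beta:\ q\in\Delta_m,\ \beta\text{ lies between }\beta_\cup(q)\text{ and }\beta_\cap(q)\}.$$

Let $\chi(z)=\log(1+e^z)$, and define

$$U(z,q)=\chi(z)\beta_\cap(q)-\chi(-z)\beta_\cup(q)-\|q\|_2^2 .$$

This function is strongly concave in $q$, uniformly in $z$. Since $\chi'(z)+\chi'(-z)=1$, its derivative $U_z$ is a convex combination of $\beta_\cap(q)$ and $\beta_\cup(q)$. Thus $U_z$ lies between two positive constants. It is also uniformly continuous.

For $u\in\mathbb R^m$, let $g(u)$ be the unique solution $z$ of

$$\min_{q\in\Delta_m}\big[q^\top u-U(z,q)\big]=0. \tag{13}$$

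Let $q(u)$ be the unique minimizer at $z=g(u)$, and put

$$\tau(u)=\frac{q(u)}{U_z(g(u),q(u))}\in\mathcal T .$$

These functions have four properties.

(a) *$g$ is continuously differentiable, with $\nabla g=\tau$.* The minimizer in (13) is unique, so by Danskin's theorem the left-hand side is continuously differentiable in $(u,z)$, with partial derivatives $q$ and $-U_z$. The implicit function theorem gives the claim. In particular, $g$ is Lipschitz.

(b) *$\tau$ is uniformly continuous.* The objectives in (13) at $(u,g(u))$ and $(u',g(u'))$ differ uniformly by $O(|u-u'|)$. Strong convexity then gives $\|q(u)-q(u')\|_2^2=O(|u-u'|)$.

(c) *$g(u)-u^\top\tau(u)$ is bounded.* By (13), it equals $(zU_z-U)/U_z$ at $(g(u),q(u))$. This is bounded because $|z\chi'(z)-\chi(z)|\le\log2$.

(d) *$g$ is bounded above outside the open positive orthant.* If $u(\theta)\le0$, then (13) gives $U(g(u),e_\theta)\le0$. On the other hand, $U(z,e_\theta)\to\infty$ as $z\to\infty$.

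***Step 4: The policy.*** For $\tau\in\mathcal T$, let $\Pi(\tau)$ maximize $F(\pi,\tau)-\varepsilon\sum_k\pi_k\log\pi_k$ over $\Delta_K$. The maximizer is unique, has positive entries, and is continuous in $\tau$. For small enough $\varepsilon>0$,

$$F(\Pi(\tau),\tau)\ge H(\tau)-\varepsilon\log K\ge r\qquad\text{on }\mathcal T. \tag{14}$$

Let $\kappa=\min_{k,\tau}\Pi_k(\tau)>0$ and $\rho_n=(n+1)^{3/2}$. Block $n\ge0$ consists of the times $n^2<j\le(n+1)^2$. During this block, the network uses (7) with

$$\alpha_k=\frac{\kappa\,\nu_k}{\Pi_k\big(\tau(\lambda_{k,n^2}/\rho_n)\big)}\in[\kappa\nu_k,\nu_k]. \tag{15}$$

Column $k$ thus depends only on the belief of agent $k$. The edge weights are bounded below and the matrix changes at most $\sqrt i$ times up to time $i$, so (3) holds. The Perron vector $\pi^{[n]}$ of block $n$ satisfies

$$\pi^{[n]}_k\propto\Pi_k\big(\tau(\lambda_{k,n^2}/\rho_n)\big). \tag{16}$$

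***Step 5: Its exponent.*** Fix $\delta>0$. By Assumption 2 and dominated convergence, we can choose $R$ with

$$\mathbb E\exp\big((r+1)\delta^{-1}|X_1|\mathbf 1\{|X_1|>R\}\big)\le e.$$

By Markov's inequality, the event

$$G_i=\Big\{\sum_{j\le i}|X_j|\mathbf 1\{|X_j|>R\}\le\delta i\Big\}$$

then has $\mathbb P(G_i^c)\le e^{-ri}$. Below, $c$ denotes constants independent of $\delta$, $R$, and $i$. All $o(\cdot)$ bounds are deterministic.

Let $n_*$ be the block containing $i$, and truncate that block at $i$. Write $l_n\le2n+1$ for the block lengths, and put

$$u_n=Y_{n^2}\pi^{[n]},\qquad \tau_n=\tau(u_n/\rho_n),\qquad S_n=\sum_{j\text{ in block }n}X_j\pi^{[n]}.$$

The quantities $\pi^{[n]}$ and $\tau_n$ are determined before block $n$ starts. Successive conditioning therefore gives

$$\mathbb E\exp\sum_{n\le n_*}\big[l_nF(\pi^{[n]},\tau_n)-\tau_n^\top S_n\big]=1. \tag{17}$$

We estimate the two sums in (17) on $G_i$. Splitting each $|X_j|$ at $R$ in (4) gives

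$$d_i+\sum_{n\le n_*}d_{n^2}\le c\delta i+o(i). \tag{18}$$

*The first sum.* Blocks with $n<i^{1/4}$ cover $o(i)$ times. Since $l_n/\rho_n\le2(n+1)^{-1/2}$, the remaining blocks satisfy $\sum l_nd_{n^2}/\rho_n=O(i^{7/8})$ by (18). Hence $d_{n^2}/\rho_n\le i^{-1/16}$ outside blocks of total length $o(i)$.

On the blocks where this holds, $|\lambda_{k,n^2}-u_n|\le d_{n^2}$, property (b), and (16) give $\pi^{[n]}=\Pi(\tau_n)+o(1)$ uniformly. Since $F$ is bounded and uniformly continuous on $\Delta_K\times\mathcal T$, (14) yields

$$\sum_{n\le n_*}l_nF(\pi^{[n]},\tau_n)\ge ri-o(i). \tag{19}$$

*The second sum.* Let $W_n(u)=\rho_ng(u/\rho_n)$. These functions have a common Lipschitz constant, and $\nabla W_n(u_n)=\tau_n$. Split $S_n=S_n'+S_n''$ according to whether $|X_j|\le R$. Then $|S_n'|\le R(2n+1)=o(\rho_n)$ and $\sum_n|S_n''|\le\delta i$. By (a) and (b),

$$W_n(u_n+S_n)-W_n(u_n)\ge\tau_n^\top S_n-o(n)-c|S_n''|. \tag{20}$$

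By (2), $u_n+S_n$ equals $Y_j\pi^{[n]}$ at the last time $j$ of block $n$. It is therefore within $d_{(n+1)^2}$ of $u_{n+1}$ when $n<n_*$, and within $d_i$ of $\lambda_{k,i}$ when $n=n_*$.

By (c), the derivative of $\rho g(u/\rho)$ in $\rho$ is bounded. Hence $|W_{n+1}-W_n|\le c(\rho_{n+1}-\rho_n)$. Summing (20), and using (18) and $\rho_{n_*}=O(i^{3/4})$, we obtain

$$\sum_{n\le n_*}\tau_n^\top S_n\le W_{n_*}(\lambda_{k,i})+c\delta i+o(i). \tag{21}$$

If agent $k$ errs at time $i$, property (d) gives $W_{n_*}(\lambda_{k,i})\le c\rho_{n_*}=o(i)$. On the intersection of this event with $G_i$, the exponent in (17) is at least $(r-c\delta)i-o(i)$, by (19) and (21). Markov's inequality gives

$$p_{k,i}\le e^{-(r-c\delta)i+o(i)}+e^{-ri}.$$

The policy does not depend on $\delta$. Letting $\delta\downarrow0$ proves $\Phi[\mathcal A]\ge r$. □

**Remark 1.** *For a hardest alternative $\theta$, the equality $F(\pi,te_\theta)=\bar\Phi$ forces each $t\pi_k$ to maximize $s\mapsto f_k(se_\theta)$. This is the proportionality condition of [1, Theorem 2]. A fixed vector must meet it for all hardest alternatives at once. In (11), the maximizing vector may change with $q$, so these conditions no longer have to agree. For $M=2$ the simplex is a single point, and $\Phi^{\mathsf{fb}}=\Phi^\star=\bar\Phi$.*

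**Remark 2.** *Every feedback policy is consistent under any other state $\theta'$ that is globally identifiable and has square-integrable log-likelihood ratios. Indeed, apply Lemma 1 with $\theta'$ as the reference. In probability, each log-belief ratio is at least $i\,a_0^K\sum_kD(L_k(\cdot|\theta')\|L_k(\cdot|\theta))-o(i)$.*

Formula (11) simplifies when the network contains a *relay*, meaning an agent with $x_{k,i}\equiv0$. Any one agent can simulate a relay by storing a second belief vector, with no extra communication. A relay does not change $\Phi^\star$, because $\Phi(\pi)$ is invariant under rescaling $\pi$.

**Corollary 1.** *If the network contains a relay, then*

$$\Phi^{\mathsf{fb}}=\inf_{q\in\Delta_m}\sum_k\Phi_k(q).$$

*If, in addition, the model is noiseless and each $x_{k,i}$ has independent entries, then $\Phi^{\mathsf{fb}}=\bar\Phi$.*

*Proof.* The relay can absorb any unused weight, so $H(tq)$ is nondecreasing in $t$ and tends to $\sum_k\Phi_k(q)$. For $r<\widetilde\Phi$, the increasing open sets $\{q:H(tq)>r\}$ cover $\Delta_m$. By compactness, one value of $t$ works for all $q$. The constant function $\beta=1/t$ in (11) gives $\Phi^{\mathsf{fb}}\ge r$, and (6) completes the first claim.

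For the second claim, let $q(\theta)$ be a largest entry of $q$, and let $s_k\in[0,1]$ maximize $f_k(se_\theta)$. Independence gives

$$f_k\Big(\frac{s_kq}{q(\theta)}\Big)=\sum_{\theta'\neq\theta_1}f_k\Big(\frac{s_kq(\theta')}{q(\theta)}e_{\theta'}\Big)\ge\Phi_k(e_\theta),$$

because $f_k(se_{\theta'})\ge0$ for $s\in[0,1]$. Summing over $k$ gives $\widetilde\Phi\ge\bar\Phi$. □

The independence condition holds whenever each alternative affects its own independent component of the observations. For all such noiseless models, feedback with a relay approaches the bound of [1] with no proportionality condition.

## IV. Numerical Examples

All values in this section come from closed-form expressions.

**A noiseless scenario.** Take two agents, three hypotheses, and no relay. Let $P\ne Q$ be positive distributions on a finite alphabet. Under $\theta_1,\theta_2,\theta_3$, agent 1 has likelihoods $P\otimes Q$, $Q\otimes Q$, $P\otimes P$. Agent 2 has the same models with $P$ and $Q$ exchanged.

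Put $f(s)=-\log\sum P^{1-s}Q^s$ and $\tilde f(s)=f(1-s)$. Let $C=f(s^*)$ be the maximum of $f$. By exchanging $P$ and $Q$ if needed, assume $s^*\le1/2$. Then $\bar\Phi=2C$, and for $\tau=(\tau_2,\tau_3)$,

$$F(\pi,\tau)=f(\pi_1\tau_2)+\tilde f(\pi_1\tau_3)+\tilde f(\pi_2\tau_2)+f(\pi_2\tau_3).$$

We claim that

$$\Phi^\star=2f(1/2),\qquad\Phi^{\mathsf{fb}}=\bar\Phi=2C. \tag{22}$$

For fixed policies, symmetry lets us assume $\pi_1\ge\pi_2$. The tangent to $f$ at $1/2$ has nonpositive slope, so

$$F(\pi,te_{\theta_2})=f(t\pi_1)+f(1-t\pi_2)\le2f(1/2)+f'(1/2)\,t(\pi_1-\pi_2)\le2f(1/2).$$

Uniform weights with $t=1$ attain this value for both alternatives.

For feedback policies, take $\beta\equiv1$ in (11). By symmetry assume $q=(q_2,q_3)$ has $q_2\ge q_3$, and choose $\pi_1=s^*/q_2$. The first term of $F(\pi,q)$ is then $C$. The arguments of the other three terms sum to $1-s^*$, and the last argument is at most $1/2$. Concavity gives $\tilde f(s)\ge Cs/(1-s^*)$ on $[0,1-s^*]$ and $f(s)\ge Cs/(1-s^*)$ on $[0,1/2]$. These three terms thus sum to at least $C$, which proves (22).

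Feedback is strictly better whenever $s^*\ne1/2$. For $P=(1/2,1/2)$ and $Q=(10^{-4},1-10^{-4})$, the exponent rises from about $0.673$ to about $0.852$.

Now take $P=(1-e^{-a},e^{-a})$ and $Q=(e^{-a^2},1-e^{-a^2})$. Keeping only the second letter in the sum gives $f(1/2)\le a/2+o(1)$ as $a\to\infty$. Evaluating $f$ at $1/(1+a)$ gives $C\ge a^2/(1+a)-\log2$. Together with Theorem 1, this shows $\Phi^{\mathsf{fb}}/\Phi^\star\to2$. The constant $1/2$ in Theorem 1 is therefore sharp, and feedback recovers the entire loss.

**A noisy scenario.** Take a relay and $m\ge2$ agents with observations in $\mathbb R^m$. Under $\theta_1$, each likelihood is standard Gaussian. Under $\theta_{n+1}$, coordinate $n$ of agent $k$ is shifted by $1$ if $n=k$, and by $\delta\in(0,1)$ otherwise. The coordinates $n\ne k$ are corrupted by independent centered Gaussian noise of variance $\delta^{-2}-1$.

Then $x_{k,i}$ is Gaussian with identity covariance and mean $b_k$, where $b_{kk}=1/2$ and $b_{kn}=\delta^2/2$ for $n\ne k$. Hence

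$$\sum_k\Phi_k(q)=\sum_k\frac{(b_k^\top q)^2}{2\|q\|_2^2}\ge\frac{\sum_nq_n^2\sum_kb_{kn}^2}{2\|q\|_2^2}=\frac{1+(m-1)\delta^4}{8}=\bar\Phi.$$

By Corollary 1, $\Phi^{\mathsf{fb}}=\bar\Phi$.

A fixed policy has exponent $\min_n(\sum_k\pi_kb_{kn})^2/(2\sum_k\pi_k^2)$, where the sums exclude the relay. Choosing $n$ with the smallest $\pi_n$ and applying Cauchy–Schwarz shows that equal weights are optimal. Thus

$$\Phi^\star=\frac{(1+(m-1)\delta^2)^2}{8m}.$$

The gain tends to $m=M-1$ as $\delta\to0$. For $m=10$ and $\delta=0.1$, the exponent rises from about $0.0149$ to about $0.125$.

This model also shows that the last two inequalities in (6) can be strict.

- Letting the noise variance grow sends $\widetilde\Phi$ to zero, as the uniform $q$ shows, while $\bar\Phi\ge1/8$.
- Keep the original noise and remove the relay. Positivity of $H(te_\theta)$ then requires $t<2\sqrt{2m\bar\Phi}$. A concave $\beta$ with a positive minimum in (11) therefore satisfies $1/\beta<2\sqrt{2m\bar\Phi}$ at the vertices, and hence everywhere. At the uniform $q$ we have $H(tq)\le t(1+(m-1)\delta^2)/(2m)$. So $\Phi^{\mathsf{fb}}\le(1+(m-1)\delta^2)\sqrt{2\bar\Phi/m}$, which is below $\widetilde\Phi$ for $m>16$ and small $\delta$.

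## V. Conclusions

We determined the optimal error exponent of geometric social learning over slowly varying, data-dependent combination policies. Atypical data with at most one change of law set the limit, and local adjustments of the self-weights approach it on every strongly connected graph with self-loops. The optimum can equal the upper bound of [1] when all fixed policies fall far short. The corresponding problem for the worst case over true states, with noisy observations, is not settled here.
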